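\documentclass[pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{result}{Result}
\newtheorem*{lemma}{Lemma}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\TE}{\mathcal{T}}
\newcommand{\Up}{\mathcal{U}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\acc}{\operatorname{acc}}

\begin{document}

\title{The Least Cost of Modularity:\\
Optimal Information Ratchets for Structured Transduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An information ratchet rewrites a tape one cell at a time. Boyd, Mandal, and Crutchfield calculated the dissipation that this locality causes in a given ratchet, and showed how to avoid it when extracting or generating a pattern. They left open the case in which a structured input must be turned into a structured output. We determine the least dissipation, over classical ratchets with any finite number of states, for every stationary causal transduction on finite alphabets whose input has finite excess entropy. The ratchets must reproduce the input-output word statistics with vanishing error. The answer is the value of an infinite-dimensional linear program. It is at least the backward transfer entropy from input to output, with equality for linear tasks over a finite field. The program becomes a finite convex one for a first-order Markov input sent through a memoryless channel or, if its transition probabilities are positive, through a deterministic finite-state machine. In these cases a small explicit ratchet attains the optimum with no error. The general answer cannot be made effective: for independent inputs and stochastic finite-state channels with binary output, no algorithm distinguishes zero least dissipation from nearly one bit per symbol.
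\end{abstract}

\maketitle

\section{Introduction}

Landauer's principle prices a computation by the entropy of its input and its output \cite{Land}. A machine that works on a long record rarely has the whole record in reach, however. It reads a symbol, writes a symbol, and moves on. Information ratchets are the standard thermodynamic model of such machines \cite{MJ,IPSL}.

Boyd, Mandal, and Crutchfield showed that each step of a ratchet produces entropy in proportion to the correlation it destroys with the rest of the tape \cite{BMC}. This \emph{modularity dissipation} depends on how the ratchet's memory is organized, and they found good organizations for two tasks. A ratchet that replaces a pattern by noise should predict its input. A ratchet that replaces noise by a pattern should retrodict its output. They posed general transduction as an open problem.

Later work sharpened these cases and treated restricted memories. Loomis and Crutchfield proved that efficient generators must be retrodictive \cite{LC}. Garner approached zero dissipation for generators with delay buffers, and left open whether a perfect memory exists for every transduction \cite{Garner}. Ouldridge and Wolpert analyzed deterministic automata that leave their input unchanged \cite{OW}. Thompson et al.\ found the least cost of executing an input-output strategy online, for independent, identically distributed (IID) inputs and classical memories that are functions of the history \cite{Thompson}. Fiderer et al.\ showed that prediction competes with forgetting when an agent acts on its environment \cite{Fiderer}. Gerhold and Fiderer extended the optimality of prediction to quantum transducers that thermalize their outputs \cite{GF}. To our knowledge, the minimum over all memories has not been determined for a prescribed channel acting on a correlated input.

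The following determines that minimum for stationary causal tasks whose input has finite excess entropy, a class that includes all inputs generated by finite hidden Markov models. Section~\ref{sec:setting} defines the problem, allowing ratchets a vanishing error in word statistics. Section~\ref{sec:three} splits the dissipation of any ratchet into three nonnegative parts. Two extend the costs of poor prediction and poor retrodiction. The third, a backward transfer entropy, is fixed by the task.

Section~\ref{sec:optimal} gives the main result, Eq.~\eqref{eq:primal}: an exact variational formula for the least work, together with its dual. The next two sections evaluate it. Section~\ref{sec:markov} constructs exactly optimal finite ratchets for first-order Markov inputs and a class of channels that contains the memoryless ones. It solves the binary symmetric channel in closed form. Section~\ref{sec:linear} shows that linear tasks dissipate precisely their backward transfer entropy. Section~\ref{sec:limits} then proves that, for general stochastic channels, the least dissipation cannot be computed even roughly. The longer proofs are in the appendices.

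\section{Ratchets, Tasks, and Work}
\label{sec:setting}

We measure work in units of $k_BT\ln2$ and entropy production in units of $k_B\ln2$. Logarithms are base two, $H_2$ is the binary entropy function, and $Y_{a:b}=Y_a\cdots Y_{b-1}$.

A \emph{task} $P$ is a two-sided stationary process $Z_n=(Y_n,Y'_n)$ of inputs and outputs in finite alphabets $\Y$ and $\Y'$. It must be \emph{causal}: $Y'_{-\infty:n}$ and $Y_{n:\infty}$ are independent given $Y_{-\infty:n}$. Write $h$ and $h'$ for the entropy rates of the input and output. We assume throughout that the input's excess entropy \cite{CF} is finite:
\begin{align}
\sum_{j\ge0}(h_j-h)<\infty~,\qquad h_j=H[Y_j|Y_{0:j}]~.
\label{eq:finitary}
\end{align}
For a hidden Markov model with $d$ states the sum is at most $\log d$.

A \emph{ratchet} $M$ has finitely many states. Its initial state $X_0$ is independent of the input, and a fixed Markov channel takes $(X_n,Y_n)$ to $(X_{n+1},Y'_n)$. We adopt the thermodynamics of Ref.~\cite{BMC}, in which all memory and tape configurations have equal energy. Step $n$ then requires work
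\begin{align*}
W_n=H[X_n,Y_n]-H[X_{n+1},Y'_n]~,
\end{align*}
and a quasistatic protocol tuned to that step achieves it. It is convenient to add the change in memory entropy, which is bounded in $L$, and define
\begin{align}
C_L=\sum_{n<L}W_n+H[X_L]-H[X_0]
=\sum_{n<L}\big(H[Y_n|X_n]-H[Y'_n|X_{n+1}]\big)~.
\label{eq:cost}
\end{align}
The ratchet's work rate is $w(M)=\liminf_L C_L/L$.

A sequence of ratchets $M_k$, each driven by the input of $P$, \emph{performs} $P$ if for every word length $\ell$:
\begin{align*}
\lim_{k\to\infty}\limsup_{L\to\infty}
\Big\|\frac1L\sum_{n<L}\Law_{M_k}(Z_{n:n+\ell})-\Law_P(Z_{0:\ell})\Big\|=0~,
\end{align*}
in total variation. The number of states may grow with $k$. A single ratchet that reproduces $P$ exactly is a special case. The \emph{least work} and \emph{least dissipation} of the task are
\begin{align*}
w^*=\inf_{(M_k)\text{ performs }P}\ \liminf_k w(M_k)~,\qquad
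\sigma^*=w^*-(h-h')~.
\end{align*}
Here $h-h'$ is the work rate of a globally integrated, reversible computation, as given by the Information Processing Second Law \cite{IPSL}.

\section{Three Sources of Dissipation}
\label{sec:three}

On a tape of $L$ cells, the modularity dissipation of step $n$ is \cite{BMC}:
\begin{align*}
\Sigma_n=I[Y'_{0:n},Y_{n+1:L};X_n,Y_n|X_{n+1},Y'_n]~.
\end{align*}
This equals $W_n$ plus the step's change in the joint entropy of tape and ratchet. Summing gives
\begin{align}
\sum_{n<L}\Sigma_n+I[X_L;Y'_{0:L}]=C_L-H[Y_{0:L}]+H[Y'_{0:L}]~.
\label{eq:total}
\end{align}
The mutual information on the left is the dissipation of a final memory reset. So every ratchet that reproduces $P$ dissipates at least $\sigma^*$ per symbol in the long run.

\begin{result}
\label{res:three}
For every ratchet, the total in Eq.~\eqref{eq:total} equals $\sum_{n<L}(\TE_n+\mathcal L_n+\mathcal R_n)$, where
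\begin{align*}
\TE_n&=I[Y'_n;Y_{n+1:L}|Y'_{n+1:L}]~,\\
\mathcal L_n&=I[Y_{n+1:L};X_n,Y_n|X_{n+1},Y'_n]~,\\
\mathcal R_n&=I[Y'_n;X_{n+1}|Z_{n+1:L}]~.
\end{align*}
Consequently, every task obeys
\begin{align}
\sigma^*\ge\TE\equiv I[Y'_0;Y_{1:\infty}|Y'_{1:\infty}]~.
\label{eq:floor}
\end{align}
\end{result}

To see this, expand $H[Y_n|X_n]=H[Y_{n:L}|X_n]-H[Y_{n+1:L}|X_n,Y_n]$ and regroup the sum. Since $X_0$ is independent of the input and $(X_{n+1},Y'_n)$ is generated from $(X_n,Y_n)$:
\begin{align*}
\sum_nH[Y_n|X_n]-H[Y_{0:L}]
&=\sum_n\big(H[Y_{n+1:L}|X_{n+1}]-H[Y_{n+1:L}|X_n,Y_n]\big)\\
&=\sum_n\big(I[Y_{n+1:L};Y'_n|X_{n+1}]+\mathcal L_n\big)~.
\end{align*}
Later outputs are generated from $X_{n+1}$ and later inputs. Hence $H[Y'_n|X_{n+1},Y_{n+1:L}]=H[Y'_n|X_{n+1},Z_{n+1:L}]$, and
\begin{align}
C_L=H[Y_{0:L}]+\sum_n\big(\mathcal L_n+\mathcal R_n-H[Y'_n|Z_{n+1:L}]\big)~.
\label{eq:CL}
\end{align}
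Substituting this and $H[Y'_{0:L}]=\sum_nH[Y'_n|Y'_{n+1:L}]$ in Eq.~\eqref{eq:total} proves the identity.

For the bound, drop $\mathcal L_n$ and $\mathcal R_n$ from Eq.~\eqref{eq:CL}. For $n\le L-\ell$, the remaining entropy is at most $H[Y'_n|Z_{n+1:n+\ell}]$, a concave and continuous function of the word distribution. Averaging over $n$ and passing to the limit along $M_k$ gives $w^*\ge h-H[Y'_0|Z_{1:\ell}]$. Now let $\ell\to\infty$ and use $h'=H[Y'_0|Y'_{1:\infty}]$.

The term $\mathcal L_n$ is predictive information that the step discards. It is the only term left when outputs are independent of everything else, as for the extractors of Ref.~\cite{BMC}. The term $\mathcal R_n$ is memory of the last output that the future never displays. It is the only term left for a generator that ignores an IID input. The term $\TE_n$ does not involve the memory at all. Its limit $\TE$ is the backward transfer entropy, which Ito introduced in the study of coupled stochastic systems \cite{Ito}.

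A ratchet is reversible exactly when all three terms vanish. The two memory terms can pull in opposite directions, though. Retaining a symbol to predict the input may also retain a record of the output. Finding $\sigma^*$ means resolving this conflict.

\section{Optimal Ratchets}
\label{sec:optimal}

Two attributes of a memory state turn out to suffice: what the ratchet will do, and what can be inferred from the state.

Let $\Omega=\Y^{\mathbb N}$ be the set of input futures. A \emph{plan} is a deterministic causal map $f$ from $\Omega$ to output sequences, in the manner of Shannon's strategies \cite{Shannon}. On first input $y$, it writes a symbol $f[y]$ and continues with a plan $f^y$. A plan assigns one symbol to each nonempty input word, so the set $\mathcal F$ of plans is compact and metrizable.

A \emph{belief} $\xi$ is a probability distribution on $\Y'\times\Omega$, describing the last output and the input future. Let $\bar\xi$ be its marginal on $\Omega$. Let $\xi(y)$ be the probability it gives to next input $y$, and $\xi^y$ the conditional distribution of the inputs after that one. Its cost is
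\begin{align*}
c(\xi)=H_\xi[\text{next input}]-H_\xi[\text{last output}]~.
\end{align*}
With the weak topology on beliefs, the set $K$ of pairs $(f,\xi)$ is compact and metrizable. A step that forgets nothing acts on functions on $K$ by
\begin{align*}
(\Up\phi)(f,\xi)=\sum_y\xi(y)\,\phi\big(f^y,\delta_{f[y]}\otimes\xi^y\big)~.
\end{align*}
If $\phi$ is continuous then so is $\Up\phi$, since a summand tends to zero with $\xi(y)$. Finally, let $\pi=\Law(Y_{0:\infty}|Y_{-\infty:0})$ be the input's predictive distribution.

Call a probability measure $\mu$ on $K$ \emph{admissible} if it meets three conditions:
\begin{enumerate}
\item[(i)] Drawing $(f,\xi)$ from $\mu$ and then $\omega$ from $\bar\xi$ gives $(\omega,f(\omega))$ the law of $(Y_{0:\infty},Y'_{0:\infty})$ under $P$.
\item[(ii)] $\int\psi(\bar\xi)\,d\mu\le\Ex\,\psi(\pi)$ for every continuous convex $\psi$.
\item[(iii)] $\int\phi\,d\mu\le\int\Up\phi\,d\mu$ for every continuous $\phi$ that is convex in $\xi$.
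\end{enumerate}
The first says that the task is done. The other two are comparisons of information in Blackwell's sense \cite{Blackwell}. Condition (ii) says that the memory knows no more about the future than the past reveals. Condition (iii) says that one step of reading, followed by some forgetting, restores the memory's distribution.

The statement also uses an idealization. An \emph{ideal run} of length $L$ has states $V_0,\dots,V_L$ in standard Borel spaces. The state $V_0$ is generated from $Y_{-\infty:0}$. Each $(V_{n+1},Y'_n)$ is generated from $(V_n,Y_n)$ by a kernel that may depend on $n$, and $Z_{0:L}$ has exactly the law $P$. Its cost $C_L$ is the last expression in Eq.~\eqref{eq:cost}, with $V$ in place of $X$.

\begin{result}
\label{res:main}
For every stationary causal task satisfying Eq.~\eqref{eq:finitary},
\begin{align}
w^*=\min_{\mu\text{ admissible}}\int c\,d\mu~.
\label{eq:primal}
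\end{align}
There is an ideal run of infinite length whose states $V_n=(F_n,\Xi_n)\in K$ all have a minimizing law $\mu$. It writes $Y'_n=F_n[Y_n]$, updates $F_{n+1}=F_n^{Y_n}$, and costs $w^*$ at every step. Moreover,
\begin{align}
w^*=\sup_{g,\psi,\phi}\Big\{\Ex_Pg-\Ex\,\psi(\pi)
+\min_{(f,\xi)\in K}\Big[c(\xi)+\psi(\bar\xi)+(\phi-\Up\phi)(f,\xi)
-\int g(\omega,f(\omega))\,\bar\xi(d\omega)\Big]\Big\}~,
\label{eq:dual}
\end{align}
where $g$ ranges over functions of finitely many input and output symbols, and $\psi$ and $\phi$ are as in (ii) and (iii).
\end{result}

Appendix~\ref{app:main} gives the proof. Equation~\eqref{eq:primal} is linear in $\mu$, like the programs used for average-cost control \cite{Manne}. It involves a single time step, and no limit over memory sizes remains. Each choice of $(g,\psi,\phi)$ in Eq.~\eqref{eq:dual} is a lower bound on work that holds for every ratchet, and these bounds come arbitrarily close to the truth.

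The result also supplies a design rule. The ratchet should commit in advance to a response for every possible input future. Beyond that, it needs only a belief, which it updates by Bayes' rule and then blurs. When the plan is trivial and nothing is blurred, the memory is predictive. When the input is irrelevant, the plan is the output future, and the memory is retrodictive.

\section{Markov Inputs}
\label{sec:markov}

For Markov inputs the belief can be replaced by a small table. Consider a unifilar channel \cite{BC} with a finite state set $\St$. It draws $Y'_n$ from a distribution determined by $(S_n,Y_n)$, and $S_{n+1}$ is a function of $(S_n,Y_n,Y'_n)$. Call it \emph{separated} if every two distinct states have an input word on which their sets of possible output words are disjoint. Memoryless channels are separated. So is every deterministic finite-state machine, once equivalent states are merged.

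An \emph{inverse table} is a random map $G:\Y'\to\Y$, drawn from a distribution that depends on $(S_1,Y_0,Y'_0)$, such that $G(Y'_0)=Y_0$. It has one true entry. The other entries are decoys that help to conceal which output was written.

\begin{result}
\label{res:markov}
Let $P$ be a stationary process of a separated channel driven by a first-order Markov chain. If $|\St|>1$, assume that all of the chain's transition probabilities are positive. Then
\begin{align}
\sigma^*=h'-\max_G H[Y'_0|S_1,G,Y_1]~,
\qquad
w^*=\min_G\big(H[Y_1|S_1,G]-H[Y'_0|S_1,G]\big)~.
\label{eq:markov}
\end{align}
The maximum is that of a concave function on a finite-dimensional polytope. A ratchet with at most $|\St||\Y||\Y'|+1$ states reproduces $P$ exactly and has work rate $w^*$.
\end{result}

The ratchet runs the channel and draws a new table at each step. Appendix~\ref{app:markov} proves that no other memory does better. The optimization has the form found by Gelfand and Pinsker for coding with side information \cite{GP}, with the written symbol playing the channel state and the next input playing the received signal. For IID inputs the table can be made independent of $Y'_0$ given $S_1$, and $\sigma^*=h'-H[Y'_0|S_1]$. This agrees with Ref.~\cite{Thompson} and shows that, for separated channels, its restriction on the memory costs nothing.

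As a first example, let the input be a symmetric binary chain that switches with probability $p\in(0,1)$. The task is to flip each symbol independently with probability $\varepsilon\in(0,\frac12]$. There are four tables: two constants, the identity, and negation. By concavity we may take the solution to be symmetric under exchanging $0$ and $1$. The two nonconstant tables then contribute nothing to $w^*$.

Suppose a constant table is used with total probability $m$, and a fraction $q$ of those uses follow a flip. The work is $m\,[H_2(p)-H_2(q)]$, subject to $mq\le\varepsilon$ and $m(1-q)\le1-\varepsilon$. A choice $q<\varepsilon$ does no better than $m=0$ or $(m,q)=(1,\varepsilon)$. For $q\ge\varepsilon$ the binding constraint is $m\le\varepsilon/q$. The derivative of $[H_2(q)-H_2(p)]/q$ is $[\log(1-q)+H_2(p)]/q^2$. So this ratio peaks at $q^*=1-2^{-H_2(p)}\le\frac12$, where it equals $\log[(1-q^*)/q^*]\ge0$. Therefore:
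\begin{align}
w^*=\begin{cases}
\varepsilon\log\big(2^{H_2(p)}-1\big)~,&\varepsilon\le q^*~,\\
H_2(p)-H_2(\varepsilon)~,&\varepsilon\ge q^*~.
\end{cases}
\end{align}

Above the threshold, the optimal ratchet is the predictive one, which stores the last input. Below it, the optimal ratchet has three states. It stores every input that it flips, stores a random fraction of the others, and is otherwise blank. For $p=\varepsilon\approx0.110$, where $H_2(p)=\frac12$, the predictive and memoryless ratchets both extract no work. The optimal ratchet extracts $0.140\,k_BT\ln2$ per symbol.

A second example shows that Eq.~\eqref{eq:floor} can be strict. Take $\Y=\{0,1,e\}$. After any symbol, $e$ occurs with probability $\frac12$. A bit that follows $e$ is fair, and a bit that follows a bit differs from it with probability $p\ne\frac12$. The task is to write $1$ on $e$ and $0$ on a bit. The output is a fair coin. Also, $Y'_0$ is independent of $Y_1$ and hence of all later inputs, so $\TE=0$.

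Merging tables cannot lower the conditional entropy in Eq.~\eqref{eq:markov}, so we may assume $G(1)=e$ and $G(0)\in\{0,1\}$. By symmetry the best decoy for $G(0)$ is a fair bit. This gives $w^*=\frac12H_2(\frac14+\frac p2)$. Since $h=\frac54+\frac14H_2(p)$,
\begin{align*}
\sigma^*=\tfrac12H_2\big(\tfrac14+\tfrac p2\big)-\tfrac14-\tfrac14H_2(p)>0~,
\end{align*}
by strict concavity of $H_2$. The ratchet that stores the last input dissipates a full bit. An IID output is thus not enough to make prediction optimal. The extractor theorem of Ref.~\cite{BMC} needs its assumption that the outputs are independent of the other variables.

\section{Linear Transducers}
\label{sec:linear}

Call a task \emph{linear} if $\Y$ and $\Y'$ are vector spaces over a finite field $\mathbb F$ and $P$ is the uniform distribution on a closed, shift-invariant subspace of $(\Y\times\Y')^{\mathbb Z}$. Examples include convolutional encoders, feedback shift registers, and syndrome formers, driven by uniform noise or by a random codeword.

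\begin{result}
\label{res:linear}
Every causal linear task satisfies Eq.~\eqref{eq:finitary} and has $\sigma^*=\TE$.
\end{result}

Appendix~\ref{app:linear} gives the construction. The ratchet works reversibly and accumulates garbage, as in Bennett's scheme \cite{Bennett}. As each output passes, the ratchet subtracts that output's contribution from the garbage. What remains is erased at the end of a long block.

Consider two mutually inverse operations on fair bits. Differencing, $Y'_n=Y_n\oplus Y_{n-1}$, has $H[Y'_0|Z_{1:\infty}]=1$ and so $\sigma^*=0$. Accumulation, $Y'_n=Y'_{n-1}\oplus Y_n$, has $Y'_0=Y'_1\oplus Y_1$ and so $\sigma^*=1$. Both turn a fair coin into a fair coin, and the Information Processing Second Law assigns both zero work.

\section{Limits to Design}
\label{sec:limits}

One might hope for a finite formula like Eq.~\eqref{eq:markov} for every finite-state channel. There is none that can be evaluated.

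\begin{result}
\label{res:undecidable}
Fix $0<\delta<1$. Consider tasks given by an IID input and a stochastic finite-state channel, both with rational probabilities, whose output is a fair coin. These have $0\le\sigma^*\le1$. No algorithm decides whether $\sigma^*=0$ or $\sigma^*\ge1-\delta$, even when promised that one of the two holds.
\end{result}

The obstacle is the plan. A ratchet must be ready for every continuation of its input, however rare, and one such continuation can force it to remember what it just wrote. Appendix~\ref{app:undecidable} uses this to encode an undecidable problem about probabilistic automata.

\section{Conclusion}

Modularity dissipation was introduced as a property of an implementation. Minimizing it over all memories yields a property of the task, and Eq.~\eqref{eq:primal} gives that property exactly. Part of it, the backward transfer entropy, comes from the order in which inputs and outputs appear. For linear tasks this is the whole cost. For Markov inputs and the channels of Sec.~\ref{sec:markov}, the optimal ratchet stores the channel state and hides its last input among decoys.

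Our results concern classical ratchets that write without delay and do not influence their input. Outside Sec.~\ref{sec:markov}, the finite ratchets that approach $w^*$ have small but possibly nonzero error, and we do not determine whether demanding zero error costs more. Inputs with infinite excess entropy and ratchets with quantum memory also remain open.

\appendix

\section{The Variational Formula}
\label{app:main}

\subsection{Finite ratchets from ideal runs}

\begin{lemma}
Suppose a task has ideal runs of every length $L$, with $\limsup_LC_L/L\le w$. Then some sequence of finite ratchets performs it with $\limsup_kw(M_k)\le w$.
\end{lemma}

\begin{proof}
Fix $\delta>0$. By Eq.~\eqref{eq:finitary}, choose $k\ge1$ with $\sum_{j\ge k}(h_j-h)<\delta$. Then take an ideal run with $L>k/\delta$ and $C_L\le L(w+\delta)$.

We choose finite-valued functions $X_n$ of $V_n$, working backward in time. Let $X_L$ be constant. Once $X_{n+1}$ is fixed, choose $X_n$ so fine that
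\begin{align*}
I[X_{n+1},Y'_n;V_n|X_n,Y_n]<\delta/L~,\qquad
H[Y_n|X_n]<H[Y_n|V_n]+\delta~.
\end{align*}
This is possible by martingale convergence along finite partitions that generate the Borel sets, since $X_{n+1}$, $Y'_n$, and $Y_n$ are finite-valued. Automatically, $H[Y'_n|X_{n+1}]\ge H[Y'_n|V_{n+1}]$.

Let $Q$ be the joint law of $(Y_{-k:L},X_{0:L+1},Y'_{0:L})$, and define
\begin{align*}
\widetilde Q=Q(y_{-k:L})\,Q(x_0|y_{-k:0})\prod_{n<L}Q(x_{n+1},y'_n|x_n,y_n)~,
\end{align*}
with arbitrary conditionals on null events. The chain rule gives
\begin{align*}
D(Q\|\widetilde Q)=I[X_0;Y_{0:L}|Y_{-k:0}]
+\sum_{n<L}I[X_{n+1},Y'_n;Y_{-k:L},X_{0:n},Y'_{0:n}|X_n,Y_n]~.
\end{align*}
Since $X_0$ is generated from the input past, the first term is at most $I[Y_{-\infty:0};Y_{0:L}|Y_{-k:0}]=\sum_{j=k}^{k+L-1}(h_j-h)<\delta$. Given $(V_n,Y_n)$, the pair $(X_{n+1},Y'_n)$ is independent of the input and of all earlier variables. So each summand is at most $I[X_{n+1},Y'_n;V_n|X_n,Y_n]<\delta/L$. By Pinsker's inequality, $\|Q-\widetilde Q\|\le\sqrt\delta$.

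Now build a ratchet with a clock of period $k+L$, included in its state. For $k$ steps it stores its inputs and writes a fixed symbol. On the last of these steps it replaces the stored word by a sample from $Q(x_0|y_{-k:0})$. It then runs the $L$ kernels of $\widetilde Q$, ending in a blank state. By stationarity every period has law $\widetilde Q$. The averaged distribution of length-$\ell$ words is therefore within $\sqrt\delta+(k+\ell)/(k+L)$ of $P$.

The conditional entropy of a variable with a fixed finite alphabet is uniformly continuous in total variation, with a modulus $\rho$ that does not depend on the conditioning alphabet \cite{AF}. One period thus costs at most
\begin{align*}
k\log|\Y|+L\big(w+2\delta+2\rho(\sqrt\delta)\big)~.
\end{align*}
Since $k/L<\delta$, letting $\delta\to0$ completes the proof.
\end{proof}

Every task has ideal runs. Take $V_n=(Y_{-\infty:n},Y'_{0:n})$ and draw $Y'_n$ from its conditional law given $(V_n,Y_n)$. Causality ensures that the joint law is $P$. So some sequence of ratchets performs $P$, and $w^*$ is finite.

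\subsection{No ratchet beats the program}

Realize a ratchet's transitions by IID random maps $\Theta_n$ from state-input pairs to state-output pairs, independent of $X_0$ and the input. Let $\widehat X_n=(X_n,\Theta_{n:\infty})$. This determines a plan $F_n$, with $Y'_{n:\infty}=F_n(Y_{n:\infty})$ and $F_{n+1}=F_n^{Y_n}$. For $n\ge1$ put
\begin{align*}
\Xi_n=\Law(Y'_{n-1},Y_{n:\infty}|\widehat X_n)=\Law(Y'_{n-1},Y_{n:\infty}|X_n)~.
\end{align*}
The two agree because $\Theta_{n:\infty}$ is independent of $X_n$, $Y'_{n-1}$, and the input. Let $\mu_n$ be the law of $(F_n,\Xi_n)$. It has four properties.

First, $\int c\,d\mu_n=H[Y_n|X_n]-H[Y'_{n-1}|X_n]$. Second, the sampling in condition (i), applied to $\mu_n$, produces the ratchet's law for $Z_{n:\infty}$. Third, $X_n$ is generated from past inputs, so $\bar\Xi_n$ is the conditional expectation of $\Law(Y_{n:\infty}|Y_{-\infty:n})$ given $X_n$. Jensen's inequality then gives (ii) for $\mu_n$.

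Fourth, the law of $(Y'_n,Y_{n+1:\infty})$ given $(\widehat X_n,Y_n)$ is
\begin{align}
\Xi_n^+=\delta_{F_n[Y_n]}\otimes\Xi_n^{Y_n}~.
\label{eq:plus}
\end{align}
Since $\widehat X_{n+1}$ is a function of $(\widehat X_n,Y_n)$, we have $\Xi_{n+1}=\Ex[\Xi_n^+|\widehat X_{n+1}]$. Also, $F_{n+1}$ is a function of $\widehat X_{n+1}$. Jensen's inequality gives $\int\phi\,d\mu_{n+1}\le\int\Up\phi\,d\mu_n$.

Let $(M_k)$ perform $P$. Choose $L_k\ge k$ such that $M_k$ has $C_{L_k}/L_k\le w(M_k)+1/k$ and such that, for each $\ell$, its word distribution averaged over $L_k$ steps tends to $P$. Let $\mu^{(k)}$ be the average of $\mu_1,\dots,\mu_{L_k}$ for $M_k$. It satisfies (ii), and it satisfies (iii) up to an error $2\|\phi\|_\infty/L_k$. Its cost differs from $C_{L_k}/L_k$ by at most $(\log|\Y|)/L_k$.

Pass to a subsequence along which $w(M_k)$ tends to its lower limit and $\mu^{(k)}$ converges weakly to some $\mu$. The functions $c$, $\psi$, $\phi$, $\Up\phi$, and the word probabilities in (i) are all continuous on $K$. Hence $\mu$ is admissible and $\int c\,d\mu\le\liminf_kw(M_k)$. The admissible set is therefore nonempty. It is also compact, so the minimum in Eq.~\eqref{eq:primal} exists and is at most $w^*$.

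\subsection{Every admissible measure is realized}

We use the following theorem \cite{CFM,Strassen}. Let $\mu$ and $\nu$ be probability measures on a compact, convex, metrizable subset of a locally convex space. If $\int\phi\,d\mu\le\int\phi\,d\nu$ for all continuous convex $\phi$, then there are jointly distributed $V\sim\mu$ and $V^+\sim\nu$ with $\Ex[V^+|V]=V$.

Let $\mu$ be admissible. Applying the theorem to (ii) couples $\pi$ with the marginal $\bar\Xi$ so that $\Ex[\pi|\bar\Xi]=\bar\Xi$. Complete $\bar\Xi$ to $(F,\Xi)\sim\mu$, conditionally independently of $\pi$. Generate $V_0$ from the actual value of $\pi$ according to this coupling. Then $V_0\sim\mu$ and $\Law(Y_{0:\infty}|V_0)=\bar\Xi_0$.

Next define $\nu$ by $\int\phi\,d\nu=\int\Up\phi\,d\mu$. Identify each plan $f$ with the point mass $\delta_f$, so that $K$ lies in a product of two spaces of probability measures. Continuous convex functions on that product restrict to functions allowed in (iii). The theorem therefore couples $(F,\Xi)\sim\mu$ with $(F^+,\Xi^+)\sim\nu$ so that $\Ex[\delta_{F^+}|F,\Xi]=\delta_F$ and $\Ex[\Xi^+|F,\Xi]=\Xi$. The first equality forces $F^+=F$ almost surely. Let $\Gamma$ be the conditional law of $(F,\Xi)$ given $(F^+,\Xi^+)$.

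At step $n$, write $F_n[Y_n]$, form $V_n^+=(F_n^{Y_n},\Xi_n^+)$ by Eq.~\eqref{eq:plus}, and draw $V_{n+1}$ from $\Gamma(\cdot|V_n^+)$. Suppose that $V_n\sim\mu$ and $\Law(Y_{n:\infty}|V_n)=\bar\Xi_n$. Then $V_n^+\sim\nu$, and so $V_{n+1}\sim\mu$. The draw uses fresh randomness, so the law of $(Y'_n,Y_{n+1:\infty})$ given $(V_n,Y_n,V_{n+1})$ is $\Xi_n^+$. Consequently,
\begin{align*}
\Law(Y'_n,Y_{n+1:\infty}|V_{n+1})=\Ex[\Xi_n^+|V_{n+1}]=\Xi_{n+1}~,
\end{align*}
and the induction continues.

The output is $F_0(Y_{0:\infty})$, so the joint law is $P$ by (i). Every step has $H[Y_n|V_n]-H[Y'_n|V_{n+1}]=\int c\,d\mu$. The Lemma gives $w^*\le\int c\,d\mu$, which proves Eq.~\eqref{eq:primal}.

For the dual, replace the minimum over $K$ in Eq.~\eqref{eq:dual} by an average with respect to an arbitrary probability measure $\mu$. The resulting expression is continuous and affine in $\mu$, which ranges over a compact convex set. It is affine in $(g,\psi,\phi)$, which ranges over a convex cone. Its supremum over that cone is $\int c\,d\mu$ if $\mu$ is admissible and $+\infty$ otherwise. Sion's minimax theorem \cite{Sion} permits exchanging the two optimizations, and Eq.~\eqref{eq:dual} follows.

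\section{Inverse Tables}
\label{app:markov}

Since $G$ and $Y'_0$ determine $Y_0$, the Markov property gives $H[Y_1|Y'_0,S_1,G]=h$. Hence
\begin{align}
H[Y_1|S_1,G]-H[Y'_0|S_1,G]=h-H[Y'_0|S_1,G,Y_1]~,
\label{eq:table}
\end{align}
and the two formulas in Eq.~\eqref{eq:markov} are equivalent. The joint law is linear in the conditional distribution of $G$, and conditional entropy is concave in the joint law.

\subsection{Construction}

From a special start state, the ratchet reads $Y_0$ and draws $S_0$ from its stationary conditional law given $Y_0$. It then runs the channel. After step $n$ it stores $S_{n+1}$ and a table drawn optimally given $(S_{n+1},Y_n,Y'_n)$. The input is Markov, so the joint process is exactly $P$. By Eq.~\eqref{eq:cost}, the work rate is the left side of Eq.~\eqref{eq:table}.

To count states, fix the conditional law of $(S_1,Y_0,Y'_0)$ given each pair $(s,g)$ that occurs, and vary the probabilities of these pairs. The objective is linear in those probabilities. Preserving the law of $(S_1,Y_0,Y'_0)$ imposes $|\St||\Y||\Y'|$ linear equations, which imply normalization. Some optimal solution has at most that many nonzero probabilities.

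\subsection{Optimality}

Take the optimal ideal run of Result~\ref{res:main}. We first show that its plan determines the channel state. This is trivial if $|\St|=1$, so assume positive input transition probabilities.

Say that a plan is compatible with $s$ if its response to every input word is possible from $s$. By separation there is at most one such state. Call it $\theta(f)$, using a fixed default if there is none.

For a joint word $z$, let $\St(z)$ be the set of states reached by following $z$ from any state where it is possible. Under $P$ we have $S_n\in\St(Z_{0:n})$. By unifilarity, the size of this set never grows. If it contains a state $t\ne S_n$, then with probability bounded away from zero the next inputs spell a fixed word separating $t$ from $S_n$. This eliminates $t$ and shrinks the set. So $\St(Z_{0:n})$ is a singleton with probability tending to one.

In the ideal run, $F_n$ is almost surely compatible with $s$ on the event $\St(Z_{0:n})=\{s\}$. Otherwise, with positive probability, $F_n$ would give an impossible response to some particular word. That word comes next with positive probability given $(F_n,Z_{0:n})$, so the run would produce a joint word that $P$ forbids.

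It follows that the law of $(Y_n,Y'_n,\theta(F_{n+1}))$ converges to the law of $(Y_0,Y'_0,S_1)$ under $P$. This triple is a function of $(F_n,Y_n)$, whose law is determined by $\mu$ and does not depend on $n$. The two laws are therefore equal, and we may write $S_1=\theta(F_1)$.

We have $w^*=H[Y_1|V_1]-H[Y'_0|V_1]$, and $Y_1$ is independent of $(V_1,Y'_0)$ given $Y_0$. Generate the joint law of these variables in a new order, as in the standard functional representation argument. First draw $(V_1,Y'_0)$. Then draw each entry $G(b)$ independently from $\Law(Y_0|V_1,Y'_0=b)$, without consulting the actual $Y'_0$. Finally, set $Y_0=G(Y'_0)$ and draw $Y_1$ from $Y_0$. By construction $H[Y'_0|V_1,G]=H[Y'_0|V_1]$, so
\begin{align*}
w^*&\ge H[Y_1|V_1,G]-H[Y'_0|V_1,G]\\
&=H[Y_1|Y'_0,V_1,G]-H[Y'_0|Y_1,V_1,G]\\
&\ge h-H[Y'_0|S_1,G,Y_1]~.
\end{align*}
Since $G$ is an inverse table, this matches the construction.

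\section{Linear Tasks}
\label{app:linear}

Every finite collection of symbols is uniform on a subspace. So $h_j$ is a nonincreasing sequence of nonnegative integer multiples of $\log|\mathbb F|$. It equals $h$ from some index $k$ onward, which proves Eq.~\eqref{eq:finitary}. We will use an elementary fact twice. If $(U,U')$ is uniform on a subspace, then $U'$ is a linear function of $U$ plus a term independent of $U$, whose entropy is $H[U'|U]$.

Fix $L$. For $n\ge0$, causality gives
\begin{align*}
h=H[Y_n|Y_{-\infty:n},Y'_{0:n}]\le H[Y_n|Y_{-k:n},Y'_{0:n}]\le H[Y_n|Y_{-k:n}]=h~.
\end{align*}
Thus the law of $(Y_{-k:L},Y'_{0:L})$ is obtained by drawing the input and then drawing each $Y'_n$ given $(Y_{-k:n+1},Y'_{0:n})$. By the fact above, each $Y'_n$ can be generated as a linear function of those variables plus fresh noise. Solving this recursion gives
\begin{align*}
Y'_{0:L}=A\,Y_{0:L}+\alpha~.
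\end{align*}
Here $A$ is block lower triangular, and $\alpha$ is generated from $Y_{-k:0}$ and the noise.

In the other direction, write each $Y_n$ as a linear function of $(Y'_{n:L},Y_{n+1:L})$ plus a term $D_n$ of entropy $H[Y_n|Y'_{n:L},Y_{n+1:L}]$. Solving downward from $n=L-1$ gives
\begin{align*}
Y_{0:L}=B\,Y'_{0:L}+\beta~,
\end{align*}
with $B$ block upper triangular and $\beta$ a function of $D_{0:L}$. By the chain rule,
\begin{align*}
H[\beta]\le\sum_nH[D_n]=H[Z_{0:L}]-\sum_nH[Y'_n|Z_{n+1:L}]~.
\end{align*}

Define an ideal run whose state has $L$ registers:
\begin{align*}
V_n(m)=\begin{cases}
Y_m-\sum_{m\le j<n}B_{mj}Y'_j~,&m<n~,\\
\alpha_m+\sum_{j<n}A_{mj}Y_j~,&m\ge n~.
\end{cases}
\end{align*}
Step $n$ writes $Y'_n=V_n(n)+A_{nn}Y_n$ and replaces register $n$ by $Y_n-B_{nn}Y'_n$. It adds $A_{mn}Y_n$ to each register $m>n$ and subtracts $B_{mn}Y'_n$ from each register $m<n$.

This step is invertible. The new register $n$ and $Y'_n$ reveal $Y_n$, after which every update can be undone. So $H[V_n,Y_n]=H[V_{n+1},Y'_n]$, and Eq.~\eqref{eq:cost} gives $C_L=H[V_L]-H[V_0]=H[\beta]-H[\alpha]$. Since $H[\alpha]\ge H[\alpha|Y_{0:L}]=H[Y'_{0:L}|Y_{0:L}]$,
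\begin{align*}
C_L\le H[Y_{0:L}]-\sum_nH[Y'_n|Z_{n+1:L}]~.
\end{align*}
Divided by $L$, the right side tends to $h-H[Y'_0|Z_{1:\infty}]$. The Lemma gives $\sigma^*\le\TE$, and Eq.~\eqref{eq:floor} gives the reverse inequality.

\section{Undecidability}
\label{app:undecidable}

For an IID input, $H[Y_n|X_n]=h$, so $w^*\le h$. With $h'=1$ and Eq.~\eqref{eq:floor}, this gives $0\le\sigma^*\le1$.

Fix a rational $0<\varepsilon<\frac14$ with $H_2(2\varepsilon)\le\delta$. We reduce from the following undecidable problem \cite{CL,MHC}. A probabilistic finite automaton with rational probabilities is given, accepting the word $u$ with probability $\acc(u)$. Either $\acc(u)\le\varepsilon$ for all $u$, or $\acc(u)>1-\varepsilon$ for some $u$. The problem is to decide which.

Our channel adapts the parity-oblivious multiplexing game of Ref.~\cite{POM}. Its inputs are four \emph{loads} $(a_0,a_1)\in\{0,1\}^2$, the automaton's \emph{letters}, and two \emph{queries} $j\in\{0,1\}$. The loads share probability $1-\varepsilon$ equally, and the other symbols share $\varepsilon$ equally. The channel is either idle or holds two bits and an automaton state. It acts as follows:
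\begin{enumerate}
\item On a load, it writes $a_0\oplus a_1$, stores both bits, and restarts the automaton.
\item On a letter, it writes a fresh fair bit and, unless idle, advances the automaton.
\item On query $j$, it writes $a_j$ if it is not idle and the automaton is in an accepting state. Otherwise it writes a fresh fair bit. It then becomes idle.
\end{enumerate}
Every load resets the channel, so this defines a stationary causal task. A load contributes to the output its parity and at most one of its two bits, and these are independent and fair. The output is therefore a fair coin.

\emph{Suppose that $\acc(u)\le\varepsilon$ for all $u$.} Consider the following ideal run. On a load it writes the parity, draws a fair index $J$, and keeps only $(J,a_J)$. It records the word $u$ of letters that follow, writing fresh bits. On query $j$, if $j=J$, it writes $a_J$ with probability $2\acc(u)\le1$. In all other cases it writes a fresh bit. It then stays idle, writing fresh bits, until the next load. Its state $V_0$ is obtained by following this rule from the last load before time $0$.

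Each $J$ is consulted at most once, so a query after $u$ retrieves $a_j$ with probability $\acc(u)$, as required. Moreover, $Y'_n$ is independent of $V_{n+1}$. After a load, the parity is independent of $(J,a_J)$. After a letter, the output is fresh. After a query, the state is idle. In each case the output is a fair bit given the new state. Thus $C_L=L(h-1)$, and the Lemma gives $\sigma^*=0$.

\emph{Suppose that $\acc(u)>1-\varepsilon$ for some $u$.} Take the optimal ideal run of Result~\ref{res:main}. The input is IID, so $H[Y_0|V_0]=h$ and $\sigma^*=1-H[Y'_0|V_1]$. Let $b_j$ be the last symbol that the plan $F_1$ writes on the word $u$ followed by query $j$. Both $b_0$ and $b_1$ are functions of $V_1$.

Condition on $Y_0$ being the load $(a_0,a_1)$. The event that $u$ and query $j$ come next has positive probability and is independent of $(V_1,Y_0)$. Since the run reproduces $P$, the probability that $b_j\ne a_j$ is $(1-\acc(u))/2<\varepsilon/2$. So $b_0\oplus b_1=Y'_0$ except with conditional probability at most $\varepsilon$. The input $Y_0$ fails to be a load with probability $\varepsilon$, so the total error probability is at most $2\varepsilon$. Fano's inequality gives $H[Y'_0|V_1]\le H_2(2\varepsilon)\le\delta$, and hence $\sigma^*\ge1-\delta$.

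An algorithm separating the two values of $\sigma^*$ would therefore decide the automaton problem. This proves Result~\ref{res:undecidable}.

\begin{thebibliography}{99}
\bibitem{Land} R. Landauer, IBM J. Res. Dev. \textbf{5}, 183 (1961).
\bibitem{MJ} D. Mandal and C. Jarzynski, Proc. Natl. Acad. Sci. USA \textbf{109}, 11641 (2012).
\bibitem{IPSL} A. B. Boyd, D. Mandal, and J. P. Crutchfield, New J. Phys. \textbf{18}, 023049 (2016).
\bibitem{BMC} A. B. Boyd, D. Mandal, and J. P. Crutchfield, \emph{Above and beyond the Landauer bound: Thermodynamics of modularity}, arXiv:1708.03030; Phys. Rev. X \textbf{8}, 031036 (2018).
\bibitem{LC} S. P. Loomis and J. P. Crutchfield, Phys. Rev. Research \textbf{2}, 023039 (2020).
\bibitem{Garner} A. J. P. Garner, \emph{The fundamental thermodynamic bounds on finite models}, arXiv:1912.03217.
\bibitem{OW} T. E. Ouldridge and D. H. Wolpert, \emph{Thermodynamics of deterministic finite automata operating locally and periodically}, arXiv:2208.06895.
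\bibitem{Thompson} J. Thompson, P. M. Riechers, A. J. P. Garner, T. J. Elliott, and M. Gu, \emph{Energetic advantages for quantum agents in online execution of complex strategies}, arXiv:2503.19896.
\bibitem{Fiderer} L. J. Fiderer, P. C. Barth, I. D. Smith, and H. J. Briegel, Phys. Rev. X \textbf{16}, 041004 (2026).
\bibitem{GF} F. Gerhold and L. J. Fiderer, \emph{The thermodynamic value of prediction with quantum memory}, arXiv:2612.29371.
\bibitem{CF} J. P. Crutchfield and D. P. Feldman, Chaos \textbf{13}, 25 (2003).
\bibitem{Ito} S. Ito, Sci. Rep. \textbf{6}, 36831 (2016).
\bibitem{Shannon} C. E. Shannon, IBM J. Res. Dev. \textbf{2}, 289 (1958).
\bibitem{Blackwell} D. Blackwell, Ann. Math. Statist. \textbf{24}, 265 (1953).
\bibitem{Manne} A. S. Manne, Management Sci. \textbf{6}, 259 (1960).
\bibitem{BC} N. Barnett and J. P. Crutchfield, J. Stat. Phys. \textbf{161}, 404 (2015).
\bibitem{GP} S. I. Gelfand and M. S. Pinsker, Probl. Control Inf. Theory \textbf{9}, 19 (1980).
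\bibitem{Bennett} C. H. Bennett, IBM J. Res. Dev. \textbf{17}, 525 (1973).
\bibitem{AF} R. Alicki and M. Fannes, J. Phys. A \textbf{37}, L55 (2004).
\bibitem{CFM} P. Cartier, J. M. G. Fell, and P.-A. Meyer, Bull. Soc. Math. France \textbf{92}, 435 (1964).
\bibitem{Strassen} V. Strassen, Ann. Math. Statist. \textbf{36}, 423 (1965).
\bibitem{Sion} M. Sion, Pacific J. Math. \textbf{8}, 171 (1958).
\bibitem{CL} A. Condon and R. J. Lipton, in \emph{Proc. 30th IEEE Symposium on Foundations of Computer Science} (1989), p. 462.
\bibitem{MHC} O. Madani, S. Hanks, and A. Condon, Artif. Intell. \textbf{147}, 5 (2003).
\bibitem{POM} R. W. Spekkens, D. H. Buzacott, A. J. Keehn, B. Toner, and G. J. Pryde, Phys. Rev. Lett. \textbf{102}, 010401 (2009).
\end{thebibliography}

\end{document}
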